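# An $\mathbf{L}^*$ Algorithm for Sequential Transducers under Adversarial Edits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a sequential transducer can be recovered, up to boundedly many edits, from a black box that may answer every query incorrectly. The target is total, has at most $N$ states, and emits at most $K$ letters per step. On input $w\in\Sigma^*$, the black box may make $k+\eta|w|$ adversarial edits to the output, where $\eta$ is a fixed inverse polynomial in $N$, $K$ and $|\Sigma|$. Given $N,K,k$, our learner asks membership and approximate equivalence queries about the black box. Its expected running time is polynomial in $N,K,k,|\Sigma|$ and the counterexample length. It returns a transducer within $20N^2K$ edits of the target on every input, with the fewest states of any transducer at bounded distance from the target. The order $N^2K$ is optimal once $k\ge N^2K/16$, and no learner tolerates $\eta=1/N$. We also minimize total sequential transducers up to bounded edit distance in polynomial time.

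## 1 Introduction

Angluin's (1987) $\mathbf L^*$ algorithm learns a finite automaton from membership and equivalence queries. Vilar (1996) extended it to sequential transducers. Pasti et al. (2024) give a version that learns minimal deterministic automata over semifields, commutative or not, with the aim of extracting automata from black-box models. These algorithms test rows of a table for exact equality, up to a common factor. A trained model, however, is at best *near* a finite-state function, and one misplaced output letter defeats such a test.

Earlier work on imperfect teachers treats other kinds of error. Ron and Rubinfeld (1995) allow random label noise, and Angluin et al. (1997) allow a limited number of wrong answers. Weiss et al. (2019) compare next-token probabilities up to a tolerance. Ginn et al. (2026) induce transducers from neural networks empirically. We know of no guarantee for string outputs when every answer may be corrupted. The difficulty is that the learner does not see which input letter produced which output letter, and that an error on one transition recurs whenever the transition is taken.

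We solve this problem for total sequential transducers, against $k+\eta|w|$ edits per answer with $\eta$ inverse polynomial (Theorem 3). The error of the learned transducer is $O(N^2K)$, independent of $k$, $\eta$ and the input length. On long inputs, the learner can therefore be arbitrarily more accurate than its teacher. The connection between learning and minimization also survives the noise: we compute a smallest transducer among all those at bounded edit distance from a given one (Theorem 2).

Aiswarya et al. (2024a,b) characterized bounded edit distance through conjugacy of outputs on cycles, and conjugacy through common witnesses. Our Theorem 1 is a quantitative form of their results, designed for use with a black box. Dartois et al. (2026) study the Hamming distance between transducers. With a one-letter output alphabet, our problem is close to learning limit-average automata, for which Michaliszyn and Otop (2021) use additional syntactic queries. We borrow noise removal by repetition from Hyers (1941), common-prefix normalization from Choffrut (2003) and Vilar (1996), and homing sequences and counterexample analysis from Rivest and Schapire (1993).

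## 2 Transducers and Edit Distance

**Words.** Fix an input alphabet $\Sigma$ and an output alphabet $\Gamma$. The **edit distance** $d$ counts insertions, deletions and substitutions. It is subadditive under concatenation. Two words are **conjugate** if they are rotations of each other. The **root** of a nonempty word is the shortest word of which it is a power. We consider roots up to conjugacy.

A word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$ (Fine and Wilf, 1965). Given $\Delta$, a **run** in a word is a maximal interval of length at least $2\Delta$ with a period at most $\Delta$. By the Fine–Wilf theorem, distinct runs overlap in fewer than $2\Delta$ positions.

**The free group.** We embed $\Gamma^*$ in the free group $F$. Words are conjugate in $F$ exactly when they are rotations. Write $\operatorname{lcp}$ for the longest common prefix. If $c\in F$ and both $X$ and $cX$ are nonempty sets of words, then
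$$\operatorname{lcp}(cX)=c\operatorname{lcp}(X).\tag{1}$$
Indeed, the reduced form of $c$ must be $uv^{-1}$, with $v$ a prefix of every member of $X$. The same holds for sets of at least two infinite words.

**Transducers.** A **transducer** $A$ is a complete deterministic automaton with states $Q$, all reachable from the initial state $q_I$. It has an initial output word, an output word on each transition, and a final output word at each state. We write $qu$ for the state reached from $q$ on $u$, and $\gamma(q,u)$ for the output along the way. The value $A(w)$ is the initial word, followed by $\gamma(q_I,w)$ and the final word of $q_Iw$. Thus $A$ is a deterministic automaton weighted in $F$.

An **$(N,K)$-transducer** has at most $N$ states, and its initial, transition and final words have length at most $K$, where $K\ge1$. Transducers $A,H$ are **close** if $\sup_w d(A(w),H(w))<\infty$.

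## 3 Cycle Types

**Definition 1.** For $q=q_Ix$ and $u\ne\varepsilon$, choose $0\le i<j\le N$ with $qu^i=qu^j$, and let $v=\gamma(qu^i,u^{j-i})$. The **cycle type** $\Lambda_A(x,u)$ consists of the **slope** $|v|/(j-i)$ and, if $v\neq\varepsilon$, the root of $v$.

The type does not depend on the choice of $i,j$. A slope $\lambda$ has denominator at most $N$, and a root $z$ has length at most $NK|u|$. For all $m$, the length of $\gamma(q,u^m)$ is within $NK|u|$ of $\lambda m$. After at most $NK|u|$ letters, this word is a factor of $z^\omega$.

**Lemma 1 (Decoding).** *Let $A$ be an $(N,K)$-transducer, and suppose $d(f(w),A(w))\le k+|w|/(100N^2KL^2)$ for all $w$. If $|u|\le L$, then $\Lambda_A(x,u)$ can be computed from one value of $f$, in time polynomial in $N,K,L,k,|x|$.*

*Proof.* Put $\Delta=NKL$, $j=100N\Delta\,(k+|x|+\Delta+K(|x|+2))$ and $E=j/(50N\Delta)$. The length of $f(xu^j)$ is within $E$ of $\lambda j$. So $\lambda$ is the fraction with denominator at most $N$ nearest to $|f(xu^j)|/j$.

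If $\lambda>0$, then $\lambda\ge1/N$, and $f(xu^j)$ is within $E$ edits of a factor of $z^\omega$. Cut it into windows of length $2\Delta$. There are more than $2E$ windows, and each edit spoils at most one. An unspoiled window has least period $|z|$ and reveals $z$. Take the majority. ∎

**Pair graphs.** The **pair graph** of an $(N,K)$-transducer $A$ and a transducer $H$ is their product automaton. A walk $\pi$ in it has outputs $\alpha(\pi)$ in $A$ and $\beta(\pi)$ in $H$. A closed walk is **balanced** if these are conjugate. We have $\Lambda_A=\Lambda_H$ exactly when all reachable closed walks are balanced. *Component* always means strongly connected component.

Conjugate words can be far apart in edit distance, so we need to bound the rotation. The **tests** of a closed walk $v$ are:

* the factors of $v^5$, each read from its own position;
* the walks on input $t\,u^i\,m\,u'^j\,t'\,v^2$ from the start of $v$, where $v^5=t\,u\,m\,u'\,t'$ and $i,j\le35K|v|$.

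There are polynomially many tests, each of length at most $200K|v|^2$. They can be listed from the input letters of $v$ alone.

**Lemma 2 (Alignment).** *Suppose a closed walk $v$ visits at most $n$ vertices and all its closed tests are balanced. Then there is $\sigma$ with $|\sigma|\le6nK$ such that $\alpha(v)[i+\sigma]=\beta(v)[i]$ whenever both sides are defined. In particular, $d(\alpha(v),\beta(v))\le12nK$.*

*Proof.* Let $\Delta=nK$. Since $v$ is balanced, the claim is immediate if $\alpha(v)$ is empty or its root has length at most $\Delta$. Assume otherwise. Then $\alpha(v^2)$ has no period at most $\Delta$, and $v$ has more than $n$ *productive* edges, meaning edges with $\alpha\ne\varepsilon$.

*Lengths.* Any walk on $n$ vertices splits into at most $n$ closed factors and fewer than $n$ single edges: repeatedly jump to the last visit of the current vertex. Hence $|\alpha(\pi)|-|\beta(\pi)|\le\Delta$ for every factor $\pi$ of $v^5$. Apply this also to the factor that completes $\pi$ to a power of a rotation of $v$. We obtain
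$$\big||\alpha(\pi)|-|\beta(\pi)|\big|\le\Delta.\tag{2}$$

*A break in periodicity.* Cut $v^5$ into consecutive groups of $n$ productive edges. By pigeonhole, the $a$-th complete group contains a closed factor $u_a$ with $1\le|\alpha(u_a)|\le\Delta$. The factor $m_a$ between $u_a$ and $u_{a+1}$ has $|\alpha(m_a)|\le2\Delta$.

If $\alpha(m_a)\alpha(u_{a+1})^\omega=\alpha(u_a)^\omega$ for all $a$, then $\alpha(u_1m_1u_2\cdots)$ has a period at most $\Delta$. This is impossible, because that walk contains the second and third copies of $v$. So $v^5=t\,u\,m\,u't'$ for some consecutive $u=u_a$, $u'=u_{a+1}$ with
$$\alpha(m)\alpha(u')^\omega\ne\alpha(u)^\omega.\tag{3}$$

*Pumping around the break.* Let $T=|\alpha(v^7)|$, so that $T>4\Delta$. Choose $i$ minimal with $X:=|\alpha(u^i)|\ge2T$, and then $j$ minimal with $Y:=|\alpha(u'^j)|\ge X+2T$. Then $W=t\,u^im\,u'^jt'v^2$ is a closed test, so it is balanced.

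Consider the two-sided infinite repetition of $\alpha(W)$. The *blocks* $\alpha(u^i)$ and $\alpha(u'^j)$ alternate in it. Adjacent blocks lie in different runs: across $m$ by (3) and Fine–Wilf, and across $t'v^2t$ because of $\alpha(v^2)$. The two gaps have total length at most $T$. So runs through $u$-blocks have length in $[X,X+2T)$, runs through $u'$-blocks have length in $[Y,Y+2T)$, and other runs are shorter than $X$.

The repetition of $\beta(W)$ is a shift of this word. Its blocks also have lengths $X,Y$ and periods at most $\Delta$. Adjacent blocks again lie in different runs, since no run has length $X+Y$ or more. The run through $\beta(u^i)$ therefore has length in $[X,X+2T)$. By periodicity, we may take the shift to map it onto the run through $\alpha(u^i)$.

By (2), both runs end at most $5\Delta$ letters after their blocks. The block ends are thus offset by at most $5\Delta$. Passing through $m\,u'^jt'$ to the next copy of $v$ changes the offset by at most $\Delta$, again by (2). ∎

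**Theorem 1 (Cycle types determine closeness).** *Let $A$ be an $(N,K)$-transducer and $H$ an $(N',J)$-transducer with $J\ge K$. Put $n=NN'$.*

*(i) If a walk $\pi$ has $d(\alpha(\pi),\beta(\pi))>12n^2K+nJ$, then some closed factor of $\pi$ has an unbalanced closed test.*

*(ii) If all closed walks of a strongly connected subgraph of the pair graph are balanced, there are elements $c(s)\in F$ with $\alpha(e)c(t)=c(s)\beta(e)$ for each of its edges $e\colon s\to t$.*

*(iii) $A$ and $H$ are close if and only if $\Lambda_A=\Lambda_H$. This is decidable in polynomial time. If it fails, the types differ on some $(x,u)$ with $|u|$ polynomial in $n,K,|\Sigma|$.*

*Proof.* (i) Split $\pi$ into at most $n$ closed factors and fewer than $n$ edges, and apply Lemma 2.

(ii) Fix a base vertex and shortest paths $\iota_s$ from it to $s$ and $o_s$ from $s$ back. Call the closed walks $\iota_so_s$ and $\iota_s\,e\,o_t$ *generators*, and number them $v_1,\dots,v_g$. If all have empty outputs, take $c(s)=\varepsilon$. Otherwise, let $v_0$ be one with nonempty output, let $i=6nK+1$, and apply Lemma 2 to
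$$v=v_0^iv_1v_0^iv_2\cdots v_0^iv_gv_0^i.$$
Suppose $\sigma\ge0$; the other case is symmetric. Let $c$ consist of the first $\sigma$ letters of $\alpha(v)$. If a prefix $\pi$ of $v$ consists of whole generators and is followed by $v_0^{i-1}$, then $\alpha(\pi)c=c\beta(\pi)$. Comparing such prefixes gives $\alpha(v_a)c=c\beta(v_a)$ for every $a$.

Set $c(s)=\alpha(\iota_s)^{-1}c\,\beta(\iota_s)$. The generator $\iota_to_t$ gives $c(t)=\alpha(o_t)c\,\beta(o_t)^{-1}$, and then $\iota_s\,e\,o_t$ gives the claim.

(iii) If $A,H$ are close, then $f=H$ satisfies the hypothesis of Lemma 1 for both, with common parameters. So their types agree. The converse follows from (i).

The proof of (ii) used only the generators and the closed tests of $v$. Its conclusion implies that every closed walk of the component is balanced. It therefore suffices to examine these polynomially many short walks in each reachable component. ∎

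### 3.1 The Minimal Close Transducer

**Theorem 2 (Minimality).** *From a transducer $A$ one can compute, in polynomial time, a close transducer $A_{\min}$ with the fewest possible states. It is within $20N^2K$ edits, on every input, of every $(N,K)$-transducer close to $A$.*

*Proof.* Identify two states of $A$ if the transducers started in them are close. By Theorem 1, this gives a quotient automaton that is computable in polynomial time and depends only on $\Lambda_A$.

Let $C$ be a component of the quotient. Keep the states of $A$ that lie over $C$ and the transitions between them. A **core** $D$ is a bottom component of this graph, that is, one with no outgoing edge. Every walk in $C$ lifts to $D$ from every state of $D$ over its start.

*Normalizing a core.* Label each state by its class. We define new weights $\gamma'$ according to the infinite output words of walks in $D$.

1. If all outputs are empty, let $\gamma'=\gamma$.
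2. Suppose some state, and hence every state, has at least two infinite outputs. Let $\psi(q)$ be their longest common prefix, and put $\gamma'(q,a)=\psi(q)^{-1}\gamma(q,a)\psi(qa)\in\Gamma^*$.
3. Otherwise, each state $q$ has one infinite output, a shift of a fixed $z^\omega$ by some $\mathrm{ph}(q)$, with $z$ a root. Solve the Poisson equation of the uniform random walk on $D$. That is, find rationals $\nu(q)$ such that $\gamma'(q,a)=|\gamma(q,a)|+\nu(qa)-\nu(q)$ has the same average at every state. Add $\mathrm{ph}(q)+\nu(q)\bmod|z|$ to the label of $q$. This label advances by $\gamma'$ along each edge.

To distinguish cases 2 and 3, give each state a reference output: follow a shortest path to a fixed simple cycle with nonempty output, and repeat the cycle. Case 3 holds exactly when these outputs are consistent along every edge. Otherwise a mismatch occurs within polynomially many letters, and $\psi$ is found by a search over states and output positions.

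Merge states that have the same label and the same weights $\gamma'$ along every walk. Call the result $R_C$. Every closed walk of $R_C$ has a power that lifts to a closed walk of $D$. In case 3, its weight is therefore the true slope, and the labels force this to be a multiple of $|z|$. Reweighting by shortest-path distances from one vertex makes each edge weight $j|z|$ for an integer $j\ge0$. Let that edge output $z^j$. In all cases, closed walks of $R_C$ now have the cycle types prescribed by $\Lambda_A$.

Form $A_{\min}$ from the graphs $R_C$. A transition that leaves $C$ goes to any state of the correct class, with empty output. Start in any state of the initial class, and use empty initial and final words. Then $\Lambda_{A_{\min}}=\Lambda_A$.

*Minimality.* Let $A'$ be close to $A$, with a core $D'$ over $C$. In the product of $D$ and $D'$, take a bottom component among the pairs of equal class. It projects onto both cores and its closed walks are balanced. Theorem 1(ii) supplies elements $c(s)$, which show that both cores fall under the same case.

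In case 2, (1) gives $\psi(q)=c(s)\psi'(q')$ for $s=(q,q')$, so the normalized weights agree. In case 3, they differ by the increments of a function whose average increment is the same at every vertex. Looking at its maximum and minimum shows that this function is constant. So the weights agree, and the phase labels differ by a constant. In every case, merging leaves equally many states in $D$ and $D'$. Thus $A'$ has at least $|R_C|$ states over each $C$.

*Distance.* Let $A'$ be a close $(N,K)$-transducer. Its pair graph with $A_{\min}$ has at most $N^2$ vertices. A walk inside a component with $n$ vertices can be closed by a path whose outputs have lengths at most $nK$ and $2nK$. By Lemma 2, the walk costs at most $15nK$ edits. So the components on a path cost at most $15N^2K$ together.

The edges between these components lie on one simple path, along which $A'$ emits at most $N^2K$ letters. A walk of length $\ell$ in $R_C$ emits at most $K(\ell+|R_C|)$ letters, as one sees by closing it and comparing slopes. So $A_{\min}$ emits at most $K(N^2+N)$ letters along that path. Initial and final words cost $2K$. The total is at most $20N^2K$. ∎

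## 4 An Edit-Tolerant $\mathbf L^*$ Algorithm

Let $A$ be an unknown $(N,K)$-transducer, and let $f\colon\Sigma^*\to\Gamma^*$ be any function with
$$d(f(w),A(w))\le k+\eta|w|\quad\text{for all }w.\tag{4}$$
The oracle knows only $f$ and answers two kinds of query.

1. **Membership query:** return $f(w)$.
2. **Equivalence query:** given $H$, confirm that $d(f(w),H(w))\le\tau+\theta|w|$ for all $w$, or return any $w$ that violates this.

The learner fixes $\tau=k+\mathrm{poly}(N,K)$ and $\theta=1/\mathrm{poly}(N,K,|\Sigma|)$ as in Appendix B. It uses membership queries only to evaluate $\Lambda=\Lambda_A$ through Lemma 1.

### 4.1 The Learning Algorithm

The learner maintains a coarse automaton $B$, which separates states with different cycle types, and one observation table for each component of $B$.

**The coarse automaton.** We obtain $B$ from an ordinary closed $\mathbf L^*$ table. Its columns are pairs $(y,u)$, initially none, and its entry in row $x$ is $\Lambda(xy,u)$. Its representatives have distinct rows, so $B$ has at most $N$ states. Write $B(x)$ for the state reached on $x$ and $[x]$ for its representative.

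A **conflict** is a triple $x,x',u$ with $B(x)=B(x')$ and $\Lambda(x,u)\ne\Lambda(x',u)$. We may assume $\Lambda(x,u)\neq\Lambda([x],u)$. Then for some $i$, the column $(x_{>i},u)$ separates $[x_{<i}]x_i$ from $[x_{\le i}]$. Adding this column gives $B$ a new state. After each conflict we discard the component tables.

**Component tables.** A component of $B$ with no internal transition contributes a single state to the hypothesis. For any other component $C$, fix a state $b_0\in C$ with representative $x_0$. A string $p$ is **internal** if it leads from $b_0$ to a state $b(p)\in C$, and is a **loop** if $b(p)=b_0$.

The table has a set $P$ of internal strings, initially $\{\varepsilon\}$. For each $b\in C$ it has a set $S_b$ of strings leading from $b$ to $b_0$, initially just a shortest one, $o_b$. Let $P^+$ consist of $P$ and its internal one-letter extensions, and let $U=\{ps:p\in P^+,\ s\in S_{b(p)}\}$.

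A table starts in **length mode**. Here its entries lie in $\mathbb Z$, $\gamma$ stands for $|\gamma|$, and products stand for sums. It restarts in **word mode**, with entries in $F$, once we have two **witnesses**. These are pairs $(x_i,u_i)$, for $i=1,2$, such that $u_i$ is a closed walk at $B(x_i)\in C$ and the types $\Lambda(x_i,u_i)$ have positive slopes and different roots.

**Filling a table.** A **reading** is a map $\varphi$ on $U$ together with a list $\mathcal Y$ of strings $y$ with $B(y)=b_0$. It is **valid** if
$$\varphi(u)=c\,\gamma(q,u)\,V(qu)\quad\text{for all }u\in U,\tag{5}$$
for some constant $c$, some function $V$ on $Q$, and some $q=q_Iy$ with $y\in\mathcal Y$. In word mode, $c$ and the values of $V$ must be words. We take a new reading whenever the table changes, so $q$, $c$ and $V$ may change too.

**Lemma 3 (Readings).** *Let all loops in $U$ have length at most $\ell$, and let $\delta>0$. There is a randomized procedure that, with probability at least $1-\delta$, finds a conflict or a valid reading. Its running time and its queries to $\Lambda$ are of size polynomial in $N,K,|U|,\ell,1/\delta$ and, in word mode, $\Delta:=NK\max(|u_1|,|u_2|)$. In word mode, $V$ stays fixed while $\ell$ and the witnesses do, and its values have length at most $8\Delta$.*

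*Proof.* See Appendix A. ∎

**Closing a table.** Following Pasti et al. (2024), call $p,p'$ **homothetic** if $b(p)=b(p')$ and $\varphi(ps)\varphi(p's)^{-1}$ is constant over $s\in S_{b(p)}$. If some $p\in P^+$ is homothetic to no member of $P$, add it to $P$.

Otherwise, build a graph on representatives of the homothety classes. Put $\Psi(p)=\varphi(p\,o_{b(p)})$ in length mode, and $\Psi(p)=\operatorname{lcp}\{\varphi(ps):s\in S_{b(p)}\}$ in word mode. For internal $pa$, the $a$-edge from $p$ goes to the representative of $pa$ and has weight $\Psi(p)^{-1}\Psi(pa)$.

In word mode, if this weight is not a word, then $\Psi(p)$ is not a prefix of some entry $\varphi(pas)$. We then add $as$ to $S_{b(p)}$, and call this a **repair**. When neither kind of addition applies, let $D_C$ be a bottom component of the graph.

**Building the hypothesis.** For each edge of $D_C$, choose a simple cycle through it. In length mode, also choose a negative simple cycle if there is one. For each chosen cycle $u$ at a vertex $p$, compare its weight with $\Lambda(x_0p,u)$. We compare the slope in length mode and the whole type in word mode.

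Suppose all comparisons agree. In word mode, use $D_C$ as it stands. In length mode there is no negative cycle, so reweighting by shortest-path distances makes all weights nonnegative. If they are all zero, use empty outputs. Otherwise let $z$ be the root reported for a chosen cycle of positive weight. Add a counter modulo $|z|$, and let an edge of weight $j$ emit the next $j$ letters of $z^\omega$.

Join these graphs along the transitions of $B$ with empty outputs, as in Theorem 2. The result is the hypothesis $H$.

**Handling refutations.** A **refutation** is a pair $(x,u)$, with $u$ a closed walk at a vertex $p$ of some $D_C$ and $B(x)=b(p)$, on which the predicted type is wrong. It comes from a failed comparison, or from a counterexample (Lemma 4). We handle it as follows.

1. If $\Lambda(yp,u)\ne\Lambda(x,u)$ for some $y\in\mathcal Y$, we have a conflict.
2. Otherwise, if the table is in length mode and only the root is wrong, switch to word mode. The witnesses are $(x,u)$ and the cycle that supplied $z$.
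3. Otherwise, add all suffixes of $u^No_{b(p)}$ to the corresponding sets $S_b$.

**Algorithm 1.**

```
B ← the one-state automaton
loop                 (on any conflict: refine B, discard tables, continue)
    close and repair all tables, taking a new reading after each change
    if a chosen cycle gives a refutation: handle it and continue
    build H
    if EQUIVALENT(H): return H_min
    turn the counterexample into a refutation and handle it
```

**Theorem 3.** *There is a polynomial $\mathsf p$ such that the following holds for every total $(N,K)$-transducer $A$ and every $f$ satisfying (4) with $\eta\le1/\mathsf p(N,K,|\Sigma|)$. Given $N,K,k$, Algorithm 1, with the restart rule of Appendix B.3, returns a transducer $H^\star$ such that*

*(i) $d(H^\star(w),A(w))\le20N^2K$ for all $w\in\Sigma^*$, and*

*(ii) no transducer close to $A$ has fewer states than $H^\star$.*

*The output is always correct. The expected running time is polynomial in $N,K,|\Sigma|,k$ and $M$, where $M$ bounds the length of the oracle's counterexamples.*

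*Proof.* See Appendix B. ∎

### 4.2 Lower Bounds

**Proposition 1.** *(i) For $N\ge2$ and $\eta\ge1/N$, no learner can guarantee an output close to $A$, even if $k=0$. (ii) For $4\mid N$, $|\Sigma|=2$ and $k\ge N^2K/16$, no learner can guarantee distance less than $N^2K/64$, even if $\eta=0$.*

*Proof.* In each case, one function $f$ satisfies (4) for two targets.

(i) Take $f=\varepsilon$. One target emits nothing, and the other emits one letter every $N$ steps. They are not close.

(ii) Let $n=N/4$ and $\Sigma=\{a,b\}$. The target $A$ counts $a$'s modulo $2n$, emits $1^K$ on the first $n$ of every $2n$, and resets on $b$. The target $A'$ emits $1^K$ on every second $a$ of each maximal block of $a$'s until it has read $n$ letters $b$. It then behaves as $A$. Both have at most $N$ states.

Each of the first $n$ blocks contributes at most $nK$ to their distance, so $f=A$ satisfies (4) for both. On $(a^nb)^n$ they differ by at least $n^2K/2$. Any output is therefore at distance at least $n^2K/4$ from one of them. ∎

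## 5 Conclusion

Edits at a sufficiently small inverse-polynomial rate can corrupt every output of a total sequential transducer, but they leave the types of its short cycles readable. These types determine the transducer up to bounded edit distance. Together with counterexamples, they suffice to learn a smallest representative in expected polynomial time.

## Limitations

The target must be total, and the learner must be given bounds $N,K,k$. The polynomials have high degree, and the tolerated rate is far below the barrier $1/N$. We do not claim that $O(N^2K)$ is optimal for small $k$. In particular, the algorithm need not return $A$ exactly when there is no noise. Finally, equivalence queries are an idealization. Replacing them by sampling would lose the guarantee on all inputs.

## A Proof of Lemma 3

### A.1 Length Mode

Let $q_0=q_Ix_0$. For a loop $W$, let $\lambda(W)$ be the slope of $\Lambda(x_0,W)$, with $\lambda(\varepsilon)=0$. Put $e(W)=\lambda(W)-|\gamma(q_0,W)|$.

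**The error is bounded.** Whenever we use $\lambda(W)$, we compare $\Lambda(x_0W^jy,v)$ with $\Lambda(x_0y,v)$ for all $j<N$ and all prefixes $yv$ of $W$ with $v\neq\varepsilon$. Any difference is a conflict. Suppose there is none, and read $W$ from $q_0$ and $q_0W^j$ simultaneously. The walk splits into closed factors, on which the output lengths agree, and fewer than $N^2$ single edges. Since $\lambda(W)$ is an average of some of the numbers $|\gamma(q_0W^j,W)|$, we get $|e(W)|\le E:=N^2K$.

**Averaging it out.** Let $e^*$ be $e$ clipped to $[-E,E]$. For independent uniform $w_1,\dots,w_L\in U$, define the martingale
$$X(w_1,\dots,w_t)=\mathbb E\big[e^*(w_1\cdots w_L)\mid w_1,\dots,w_t\big].$$
Its expected squared increments sum to at most $E^2$. Choose $t$ uniformly from $\{1,\dots,L\}$ and sample $r=(w_1,\dots,w_{t-1})$. Then
$$\mathbb E\sum_{u\in U}\big(X(r,u)-X(r)\big)^2\le|U|E^2/L.$$

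Sample $L$ independent continuations $r'$, each of $L-t$ loops, and use the same ones for all $u$. Let $\xi>0$. By the Markov and Chebyshev inequalities, the average of $e^*(rur')$ is within $2\xi$ of $X(r)$ for every $u\in U$, except with probability $2|U|E^2/(L\xi^2)$.

Let $\bar\lambda(u)$ be the average of $\lambda(rur')$, and let $q=q_0r$. If no conflict is found, then $e=e^*$ on all sampled strings. Hence
$$\big|\bar\lambda(u)-|\gamma(q,u)|-\nu(qu)\big|\le2\xi,\qquad\text{where }\nu(s)=|\gamma(q_0,r)|+X(r)+\operatorname{avg}_{r'}|\gamma(s,r')|.$$

**Rounding.** Choose $\zeta$ uniformly from $\{0,1/L,\dots,(L-1)/L\}$. Return $\varphi(u)=\lfloor\bar\lambda(u)+\zeta\rfloor$ and $\mathcal Y=\{x_0r\}$. Except with probability $N(4\xi+1/L)$, no $\nu(s)+\zeta$ is within $2\xi$ of an integer. Then (5) holds exactly, with $V(s)=\lfloor\nu(s)+\zeta\rfloor$. Taking $\xi=\delta/(12N)$ and $L$ polynomially large makes the total failure probability at most $\delta$.

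### A.2 Word Mode

Here we use the witnesses to write recognizable separators into the output. Let $(\lambda_i,z_i)=\Lambda(x_i,u_i)$. Put $G=K\ell+3\Delta$ and $m=N(2G+10\Delta)$. The **marker** is the loop
$$\mu=a_0\,u_1^m\,a_1\,u_2^m\,a_2,$$
where $a_0,a_1,a_2$ are shortest paths in $C$ from $b_0$ to $B(x_1)$, from there to $B(x_2)$, and back to $b_0$. Let $\mu'$ be the same loop with $3m$ in place of $m$.

**Parsing.** Consider $W=\mu'\,\mu w_1\,\mu w_2\cdots\mu w_g\,\mu$ with all $w_j\in U$. For each prefix $y$ of $x_0W^N$ with $B(y)=B(x_i)$, check that $\Lambda(y,u_i)=(\lambda_i,z_i)$. A failure is a conflict, so suppose all checks pass.

The type $\Lambda(x_0,W)$ gives the two-sided periodic output of the eventual cycle, up to a shift. Each $u_i^m$ contributes at most $\Delta$ letters followed by a *block*, which is a factor of $z_i^\omega$ of length at least $\lambda_im-2\Delta\ge2G+8\Delta$. The gaps between blocks have length at most $G$.

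Adjacent blocks have different roots, so they lie in different runs. A run containing no block is shorter than $G+4\Delta$. The longer runs thus correspond exactly to the blocks. The $z_1$-run of $\mu$ is shorter than $2\lambda_1m$, and that of $\mu'$ is longer. We can therefore locate, in order, the $z_1$-runs of all markers in one copy of $W$.

Suppose $\mu$ is read from state $s$. Its $z_1$-run ends between $\lambda_1m-\Delta$ and $\lambda_1m+6\Delta$ letters into $\gamma(s,\mu)$, at a position determined by $s$. Cut the output $\lfloor\lambda_1m\rfloor-\Delta$ letters before that position. The cut marks off a prefix $V(s)$ of $\gamma(s,\mu)$ of length at most $8\Delta$. For states from which $\mu$ does not meet the two witness types, set $V(s)=\varepsilon$.

For a factor $\mu w$ read from $s$, the word between consecutive cuts is
$$\operatorname{seg}(s,w)=V(s)^{-1}\gamma(s,\mu)\cdot\gamma(s\mu,w)\cdot V(s\mu w).\tag{6}$$
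For fixed $s$, this has the form (5). It remains to observe all $w\in U$ from one state.

**Homing.** Maintain a sequence $\rho_1,\dots,\rho_h$ in $U$, initially empty. Draw $w_1,\dots,w_L$ independently and uniformly from $U$, and parse
$$W=\mu'\prod_{t=1}^L\big(\mu\rho_1\cdots\mu\rho_h\,\mu w_t\big)\,\mu.$$
The first $h$ segments of the $t$-th factor form its *response*. By (6), the response is a function of the state in which the factor starts.

If two factors have the same response and the same $w_t$ but different last segments, append $w_t$ to the sequence and draw again. This strictly refines the partition of $Q$ by responses, so it happens fewer than $N$ times. Otherwise, define $\varphi$ by the last segments of the factors with the most frequent response. Let $\mathcal Y$ list the prefixes $y$ of $x_0W^N$ with $B(y)=b_0$.

There are at most $N$ responses. So some single state $s$ starts at least $L/N^2$ of the chosen factors. For a fixed state at the start of $W$ and a fixed $s$, the loops drawn at successive visits to $s$ are independent and uniform. A union bound over both states shows that these visits see all of $U$, except with probability $N^2|U|e^{-L/(N^2|U|)}$. In that case $\varphi$ is valid. A polynomial $L$ makes the failure probability over all draws at most $\delta$. ∎

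## B Proof of Theorem 3

### B.1 Equivalence Queries

Suppose that all readings are valid. Strings $p,p'$ with $b(p)=b(p')$ and $qp=qp'$ are then homothetic, so the graphs $D_C$ have at most $N^2$ vertices in total. Each edge lies on a chosen cycle whose output length is a true slope, so it emits at most $J:=N^2K$ letters. A root used in length mode has length at most $N^3K$. Hence every hypothesis is an $(N',J)$-transducer, where $N':=N^5K$.

Let $n=NN'$, and let $L_0$ be the length bound from Theorem 1(iii). Set
$$\theta=\frac1{200N'^2JL_0^2},\qquad d_0=12n^2K+nJ,\qquad\tau=k+d_0+2K.$$
We require $\eta\le\theta/2$.

**Lemma 4.** *An accepted $(N',J)$-transducer $H$ is close to $A$. A counterexample to a hypothesis yields, in polynomial time, a refutation $(x,u)$ with $|u|\le L_1$, where $L_1$ is polynomial in $N,K,|\Sigma|$. The queries $\Lambda(x',u')$ used for this also have $|u'|\le L_1$.*

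*Proof.* If $H$ is accepted, then $d(H(w),A(w))\le k+\tau+2\theta|w|$. So $f=H$ satisfies the hypothesis of Lemma 1, with parameters $N',J,L_0$, for both $A$ and $H$. Their types agree whenever $|u|\le L_0$, and Theorem 1(iii) shows that they are close.

A counterexample $w$ satisfies $d(A(w),H(w))>d_0+2K+\theta|w|/2$. Cut it into $\lceil|w|/\ell_0\rceil$ pieces of length at most $\ell_0=\lceil2d_0/\theta\rceil$. By subadditivity, the two outputs on some piece are more than $d_0$ apart.

List the tests of all factors of all pieces, each with the input prefix leading to it. By Theorem 1(i), one of them has $\Lambda(x,u)\ne\Lambda_H(x,u)$. Replace $x$ by $xu^{N'}$, and $u$ by a power, with exponent at most $N'$, that is a closed walk of $H$. This walk projects to a closed walk of some $D_C$, so it is a refutation. Take $L_1=200K\ell_0^2N'$. ∎

### B.2 Termination

We continue to assume that all readings are valid. There are fewer than $N$ conflicts. Between conflicts, each table switches mode at most once.

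**Lemma 5.** *In one mode, a table has at most $N^3$ additions to $P$, at most $9N^2\Delta$ repairs, and at most $2N^5$ refutations that add suffixes.*

*Proof.* *Prefixes.* Consider the set of triples $(r,rp,b(p))$ with $r\in Q$ and $p\in P$. When $p$ is added under a reading with start state $q$, the triple $(q,qp,b(p))$ is new. There are at most $N^3$ triples.

*Repairs.* In word mode $V$ is fixed. For $b\in C$ and $r\in Q$, consider $\operatorname{lcp}\{\gamma(r,s)V(rs):s\in S_b\}$. Its length starts at most $NK+8\Delta\le9\Delta$ and never increases. A repair at $p$ decreases it for $(b(p),qp)$.

*Suffixes.* Extend the current reading to all loops by (5). Let $u$ be the refuted closed walk at $p$, let $g$ be its weight, and write $o=o_{b(p)}$. We claim that, under this extension, some added suffix destroys the homothety between some $p_1a$ and its representative $p_2$.

Suppose not. By the definition of $\Psi$ and (1), each edge of the walk and each relevant suffix $s$ satisfy
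$$\varphi(p_1as)=\Psi(p_1a)\Psi(p_2)^{-1}\varphi(p_2s).$$
Telescoping gives
$$\Psi(p)^{-1}\varphi(pu^jo)=g^j\,\Psi(p)^{-1}\varphi(po)\quad\text{for }0\le j\le N.$$
Choose $i<j\le N$ with $qpu^i=qpu^j$. Then $\varphi(pu^jo)\varphi(pu^io)^{-1}$ is conjugate both to $g^{j-i}$ and, by (5), to $\gamma(qpu^i,u^{j-i})$. So $g$ gives the correct slope from $qp$, and in word mode the correct root. No conflict was found, so the type from $qp$ is $\Lambda(x,u)$. This contradicts the case in which suffixes are added, and proves the claim.

Put $r_1=qp_1a$, $r_2=qp_2$ and $b=b(p_2)$. Homothety says that
$$\gamma(r_1,s)\,V(r_1s)\,V(r_2s)^{-1}\,\gamma(r_2,s)^{-1}\tag{7}$$
is constant over $s\in S_b$. This held before the addition and fails after it, at a new suffix $s$. In word mode $V$ is fixed, so this happens at most once for each triple $(b,r_1,r_2)$.

In length mode, the pair $(r_1s,r_2s)$ may be one that no old member of $S_b$ reaches from $(r_1,r_2)$. This happens at most $N^2$ times per triple. Otherwise an old suffix $s'$ reaches the same pair. The terms in $V$ then cancel when we compare (7) at $s$ and $s'$. So (7) is nonconstant for *every* $V$, and the triple never recurs. The total is at most $N^3(N^2+1)\le2N^5$. ∎

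Each unsuccessful pass through the main loop ends in a conflict, a mode switch, or an addition of suffixes. After polynomially many passes, a hypothesis is therefore accepted.

### B.3 Run-Time

We fix the remaining parameters in order. Each is polynomial in $N,K,|\Sigma|$ and independent of $k$ and $M$.

1. Witnesses have $|u_i|\le L_1$, so $\Delta\le NKL_1$.
2. An addition to $P$ or a repair lengthens an existing string by one letter. A refutation adds at most $N(L_1+1)$ strings, each of at most that length. Lemma 5 therefore bounds $|U|$ and the lengths of its members in advance. Use this length bound as $\ell$ in every reading, which keeps $V$ fixed in word mode.
3. Lemma 5 also gives a bound $R$ on the total number of readings. Set $\delta=1/(2R)$.
4. Lemmas 3 and 4 now give a bound $L_2$ on $|u|$ in every query $\Lambda(x,u)$. Columns of the coarse table reuse such strings $u$ and never enter the component tables.
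5. Choose $\mathsf p$ so that $\eta\le\min\{\theta/2,\ 1/(100N^2KL_2^2)\}$.

Lemma 1 then answers every query to $\Lambda$ exactly. The prefixes $x$ in these queries have length polynomial in $N,K,|\Sigma|,M$.

The **restart rule** abandons an attempt if a reading cannot be completed, or if any of the above bounds on sizes or counts is exceeded. Each attempt thus takes time polynomial in $N,K,|\Sigma|,k,M$. Every reading uses fresh randomness. With probability at least $1/2$, none of them fails, and the attempt ends in acceptance. The expected number of attempts is at most two.

Whatever the random choices, an accepted hypothesis is an $(N',J)$-transducer, so it is close to $A$ by Lemma 4. Applying Theorem 2 to it gives both claims of Theorem 3. ∎
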